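# A central limit theorem for the spiked eigenvalues of Fisher matrices with singular or nearly singular denominators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a central limit theorem (CLT) for the spiked eigenvalues of a Fisher matrix without assuming any relation between the dimension $p$ and the sample sizes $n_1,n_2$. The difference $n_2-p$ may diverge arbitrarily slowly, and $p$ may exceed both sample sizes. The spike may have any size and any rank in the spectrum, and the number of other spikes is unrestricted. The centering, rate and variance are explicit functions of two effective degrees of freedom and one stability parameter. The result extends the CLT of Jiang, Hou, Bai and Li and, like theirs, allows infinite fourth moments. When $n_2-p$ is small compared with $p$ and $n_1$, the rate for the largest eigenvalues changes from $\sqrt p$ to $\sqrt{n_2-p}$, and the limit law depends neither on the population eigenvectors nor on the values of the fourth moments.

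*MSC2020:* 60B20, 62H25, 60F05. *Keywords:* Fisher matrix, spiked model, invariance principle, Roy's largest root.

## 1. Introduction

Many two-sample procedures, including Roy's largest root test and signal detection in colored noise, use the roots of $\det(S_1-\lambda S_2)=0$. Here $S_1,S_2$ are sample covariance matrices based on $n_1,n_2$ observations from $p$-variate populations with covariance matrices $\Sigma_1,\Sigma_2$. If $S_2$ is invertible, the roots are the eigenvalues of the Fisher matrix $F=S_1S_2^{-1}$. An isolated eigenvalue of $\Sigma_1\Sigma_2^{-1}$ is called a spike. Power calculations require the distribution of the roots that it produces.

The one-sample problem goes back to Johnstone [14]. The phase transition was found in [3], and CLTs of increasing generality were proved in [16, 2, 5, 12]. For Gaussian matrices with $n-p$ fixed, Ramírez and Rider [18] studied spikes at the hard edge and obtained non-Gaussian limits.

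For two samples, Gaussian populations were treated in [7]. Wang and Yao [21] proved a CLT for finite-rank perturbations of the identity under a block independence assumption. Xie, Zeng and Zhu [22] allowed $o(n^{1/6})$ diverging spikes. The closest work is that of Jiang, Hou, Bai and Li [13]. Their CLT covers finitely many spikes, a general bulk, general eigenvectors, and entries with tails $o(t^{-4})$. These limit laws concern the regime $p/n_1\to c_1<\infty$, $p/n_2\to c_2<1$. The restriction on $c_2$ is not merely technical: for a very large spike, the limiting variance in [13] is proportional to $c_1+c_2/(1-c_2)$. A singular $S_2$ is allowed in the Tracy–Widom theorem of [11], which concerns the null case.

This paper removes the restrictions on $(p,n_1,n_2)$. To a spike $\alpha$ we attach two numbers $N_1,N_2$, which play the part of the degrees of freedom of an $F$ ratio. Theorem 3.1 shows that the corresponding roots are centered at $\alpha(N_1/n_1)/(N_2/n_2)$ and have Gaussian matrix fluctuations of relative size $(1/N_1+1/N_2)^{1/2}$. Besides moment conditions, it requires only that $\alpha$ is separated and supercritical and that $N_1,N_2\to\infty$. The last requirement cannot be dropped (Remark 3.2). Compared with [13], the theorem adds:

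- the regimes $p/n_2\to1$, $p>n_2$ and $p>\max(n_1,n_2)$, as well as vanishing or diverging aspect ratios;
- any number of other spikes of any size, with no limiting spectral distribution;
- an invariance principle without delocalization or moment matching in the nearly singular regime.

When $N_2=o(n_2)$, the bulk comes close to a hard edge, and errors must be small in terms of $N_2$, which may grow arbitrarily slowly. We add the observations one at a time while shifting the matrix, so that its inverse is almost a martingale. This idea comes from the barrier method [4, 19, 6] and the method of characteristics [20]; see [15] for a recent use of the latter for sample covariance matrices. The additional ingredient here is the cancellation (5.9). It shows that a rescaled inverse stays close to a projection, and it makes all errors summable uniformly in $n_2/N_2$.

Section 2 gives the assumptions and a resolvent invariance principle. Section 3 states and proves the CLT, Section 4 gives applications, and Section 5 proves the invariance principle.

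## 2. Invariance principle

### 2.1. Effective degrees of freedom and the phase transition

All quantities may depend on a suppressed index tending to infinity. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and entrywise $\ell^4$ norms. "With high probability" means with probability tending to one.

Let $X$ and $Y$ be the $p\times n_1$ and $p\times n_2$ matrices of standardized observations. Put $\tilde S_1=XX^*/n_1$ and $\tilde S_2=YY^*/n_2$. Let $T$ be deterministic and invertible; in the statistical problem $T=\Sigma_1^{1/2}\Sigma_2^{-1/2}$. Define
$$
l_j=\sup\{\lambda>0:\ T^*\tilde S_1T-\lambda\tilde S_2\text{ has at least }j\text{ positive eigenvalues}\},
$$
with $\sup\emptyset=0$. If $\tilde S_2$ is invertible, $l_1\ge\dots\ge l_p$ are the eigenvalues of $F$. For any regular pencil they are its roots, with the infinite roots listed first.

Let $\beta_1\ge\dots\ge\beta_p$ be the eigenvalues of $T^*T$. Consider an eigenvalue $\alpha$ of fixed multiplicity $m$, with ranks $\mathcal J=\{j_0+1,\dots,j_0+m\}$. Choose $p\times m$ matrices $U,V$ with orthonormal columns such that $TV=\sqrt\alpha\,U$ and $T^*U=\sqrt\alpha\,V$. Set
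$$
N_1=n_1+\sum_{i\notin\mathcal J}\frac{\beta_i}{\alpha-\beta_i},\qquad
N_2=n_2-\sum_{i\notin\mathcal J}\frac{\alpha}{\alpha-\beta_i},\qquad
\Delta=\sum_{i\notin\mathcal J}\frac{\alpha\beta_i}{(\alpha-\beta_i)^2},
$$
$$
\psi=\alpha\,\frac{N_1/n_1}{N_2/n_2},\qquad \frac1\nu=\frac1{N_1}+\frac1{N_2},\qquad \rho=1-\frac\Delta\nu .
$$
Fix $\varepsilon\in(0,1)$.

**Assumption 1.** $X$ and $Y$ are independent. Their entries are i.i.d. copies of fixed variables $x$ and $y$ with mean 0 and variance 1. Either $x,y,T,U,V$ are real ($q=1$), or $\mathrm Ex^2=\mathrm Ey^2=0$ ($q=0$).

**Assumption 2.** $|\beta_i/\alpha-1|\ge\varepsilon$ for all $i\notin\mathcal J$.

**Assumption 3.** $N_1,N_2\to+\infty$ and $\rho\ge\varepsilon$.

**Assumption 4.** Either $\mathrm E|x|^4<\infty$, or $t^4\mathrm P(|x|>t)\to0$ and $L_x=\mathrm E[|x|^4;|x|\le(pn_1)^{1/4}]$ satisfies
$$
L_x=\nu^{o(1)},\qquad (\nu/n_1)\,L_x\|U\|_4^4\to0 .
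$$
The same alternative holds for $(y,n_2,V)$.

Regard $\psi$ as a function of $\alpha$, with the other eigenvalues fixed. Then $\alpha\psi'/\psi=\rho$, and
$$
\psi'=\frac{n_2}{n_1}\,\frac{N_1N_2-\Delta(N_1+N_2)}{N_2^2},\qquad N_1+N_2=n_1+n_2-p+m .
$$
So for $p<n_2$, the usual condition $\psi'(\alpha)>0$ says exactly that $N_1$, $N_2$ and $\rho$ are positive. We also note that $N_i\le n_i+\Delta\le n_i+(1-\varepsilon)N_i$, whence
$$
\nu\le N_i\le n_i/\varepsilon . \tag{2.1}
$$

**Truncation.** If $\mathrm E|x|^4=\infty$, we modify $X$ by a coupling similar to one in [8]. Let $t_*=(pn_1)^{1/4}$, and let $\eta_*\to0$ slowly. Replace $x$ by $x1\{|x|\le t_*\}$. Then, on an independent event of probability $\eta_*t_*^{-4}$, replace it by the constant that makes the resulting variable $\hat x$ centered. This constant is $o(t_*)/\eta_*$, so we may assume that its modulus is at most $t_*$.

With high probability no entry changes. Moreover,
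$$
\mathrm E|\hat x|^4\le L_x+\eta_*,\qquad t^4\mathrm P(|\hat x|>t)\le t^4\mathrm P(|x|>t)+\eta_*,
$$
and the second moments change by $o(t_*^{-2})$. By (2.1), rescaling to unit variance multiplies every $l_j$ by $1+o(\nu^{-1/2})$. We make this modification from now on, and likewise for $Y$.

### 2.2. The invariance principle theorem

The following result concerns one data matrix. It will be applied first to $X$, and then to $Y$ given $X$.

Let $K\succeq0$ be a deterministic $p\times p$ matrix whose eigenvalues are at distance at least $c$ from 1, where $c\in(0,1)$ is fixed. Suppose that
$$
H=(I-K)^{-1},\quad N=n-\operatorname{tr}H\to\infty,\quad D=\operatorname{tr}KH^2=\operatorname{tr}(H^2-H),\quad \varrho=1-D/N\ge c. \tag{2.2}
$$
Let $V_0$ be a deterministic $p\times m$ matrix with orthonormal columns and $KV_0=0$.

Let $Y$ be $p\times n$ with i.i.d. entries of mean 0 and variance 1. Their law, that of $y$, may now vary with the index. Suppose that
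$$
L:=\mathrm E|y|^4=N^{o(1)},\qquad t^4\mathrm P(|y|>t)\to0\ \text{ along every sequence }t\to\infty. \tag{2.3}
$$
Either all objects are real ($q=1$), or $\mathrm Ey^2\to0$ ($q=0$). Put
$$
M=N^{-1}YY^*-K,\qquad Z=V_0^*M^{-1}V_0 .
$$

**Theorem 2.1.** *Under these conditions the following hold.*

1. *With high probability $M$ is invertible and has the inertia of $H$.*
2. *$\operatorname{tr}K(M^{-1}-H)=o_P(1)\sqrt D$.*
3. *If $\Lambda$ is deterministic with $\|H\Lambda\|=O(1)$ and $\|H\Lambda\|_F^2=O(N)$, then $\|\Lambda^*(M^{-1}-H)V_0\|_4=O_P(N^{-1/11})$. In particular, $Z=I+O_P(N^{-1/11})$.*
4. *Let $0<\nu=O(N)$. Suppose that the law of $y$ is fixed, or that $(\nu/n)L\|V_0\|_4^4\to0$. For each fixed Hermitian $B$, the variable $\sqrt\nu\operatorname{tr}B(I-Z)$ is asymptotically centered normal with variance*
$$
(1+q)\frac{\nu}{\varrho N}\operatorname{tr}B^2+(L-2-q)\frac\nu n\sum_i(V_0BV_0^*)_{ii}^2 . \tag{2.4}
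$$

The variance (2.4) is bounded, and asymptotic normality is meant along each subsequence on which it converges. Part 1 is a form of exact separation [1] that is uniform in the aspect ratio. The proof is in Section 5.

For $z>0$ define
$$
M(z)=N^{-1}YY^*-zK,\qquad \Phi(z)=zV_0^*M(z)^{-1}V_0,\qquad \theta(z)=z\operatorname{tr}KM(z)^{-1}.
$$
Write $n_-(\cdot)$ for the number of negative eigenvalues, and put $\iota=n_-(H)$. Write $\lambda_j^\uparrow$ and $\lambda_j^\downarrow$ for eigenvalues in increasing and decreasing order.

**Corollary 2.1.** *There is $\eta>0$ such that, with high probability, $M(z)$ is invertible for all $|z-1|\le2\eta$. Moreover,*
$$
\Phi'(1)=\varrho^{-1}I+o_P(1),\qquad \theta'(1)=D/\varrho+o_P(D+1). \tag{2.5}
$$
*Let $A_0\to I_m$ be Hermitian, and put $\mathcal N(z)=n_-(M(z)-zV_0A_0V_0^*)$ and $z_j=\inf\{z>0:\mathcal N(z)\ge j\}$. With high probability $\mathcal N(1-\eta)=\iota$ and $\mathcal N(1+\eta)=\iota+m$, and*
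$$
z_{\iota+j}-1=(\varrho+o_P(1))\,\lambda_j^\uparrow(A_0^{-1}-Z),\qquad 1\le j\le m. \tag{2.6}
$$

*Proof.* For $v$ near 1, let $N(v)=n-\operatorname{tr}(I-vK)^{-1}$ and $z(v)=vN(v)/N$. On a fixed neighborhood of 1, both $N'(v)$ and $N''(v)$ are $O(D)$. Also $z'(1)=\varrho$. Hence, for small $\eta$, the inverse function $v(z)$ exists on $|z-1|\le2\eta$, with $v'\asymp1$ and $v''=O(1)$, and $v(z)K$ satisfies (2.2) with $c/2$.

Since $N(v)^{-1}YY^*-vK=(N/N(v))M(z(v))$, Theorem 2.1 gives, for each fixed $z$,
$$
\Phi(z)=v(z)I+o_P(1),\qquad \theta(z)=\operatorname{tr}v(z)K(I-v(z)K)^{-1}+o_P(1)\sqrt D. \tag{2.7}
$$
It also shows that $M(1\pm2\eta)$ have the inertia of $H$ with high probability. By monotonicity, so does $M(z)$ on the whole interval.

On this event, diagonalize the two positive semidefinite matrices $YY^*/N$ and $K$ by one congruence, obtaining diagonal entries $s_i,k_i\ge0$. Let $f$ be $\theta/(D+1)$, or $w^*\Phi w$ for a fixed vector $w$. Then $f$ is a nonnegative combination of the functions $z/(s_i-zk_i)$, none of which has a pole in $|z-1|\le2\eta$. Therefore $f'\ge0$ and $|f''|\le2f'/\eta$ on $|z-1|\le\eta$.

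By (2.7), $f(1+\eta)-f(1-\eta)=O_P(1)$. It follows that $f'$ and $f''$ are uniformly $O_P(1)$ on this interval. We may thus differentiate (2.7) by taking difference quotients, which gives (2.5).

Taking the two Schur complements of $\begin{pmatrix}M(z)&\sqrt zV_0\\ \sqrt zV_0^*&A_0^{-1}\end{pmatrix}$ yields $\mathcal N(z)=\iota+n_-(A_0^{-1}-\Phi(z))$. Now (2.7) gives the values of $\mathcal N(1\pm\eta)$, and the same values for any smaller fixed $\eta$. So $z_{\iota+j}=1+o_P(1)$, and $\lambda_j^\uparrow(A_0^{-1}-\Phi(z_{\iota+j}))=0$. Taylor's formula, (2.5) and Weyl's inequality give (2.6). ∎

## 3. CLT for spiked Fisher matrices of arbitrary dimensions

Put $\kappa_x=\mathrm E|x|^4-2-q$ if this is finite, and $\kappa_x=0$ otherwise. Define $\kappa_y$ in the same way. Let $\Omega$ be the centered Gaussian $m\times m$ Hermitian matrix, real if $q=1$, such that for every matrix $B$ of the same type
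$$
\operatorname{Var}(\operatorname{tr}B\Omega)=(1+q)\rho\operatorname{tr}B^2+\rho^2\Big\{\frac{\nu\kappa_x}{n_1}\sum_i(UBU^*)_{ii}^2+\frac{\nu\kappa_y}{n_2}\sum_i(VBV^*)_{ii}^2\Big\}. \tag{3.1}
$$

**Theorem 3.1.** *Under Assumptions 1–4, the bounded Lipschitz distance between the laws of*
$$
\gamma=\Big(\sqrt\nu\,\big(l_{j_0+j}/\psi-1\big)\Big)_{1\le j\le m}\qquad\text{and}\qquad\big(\lambda_j^\downarrow(\Omega)\big)_{1\le j\le m}
$$
*tends to zero.*

*In particular, suppose that $\nu\kappa_x\|U\|_4^4/n_1\to0$ and $\nu\kappa_y\|V\|_4^4/n_2\to0$. Then $\gamma/\sqrt\rho$ converges weakly to the ordered eigenvalues of a GOE ($q=1$) or GUE ($q=0$) matrix with off-diagonal variance 1. These two conditions hold for all $U,V$ when $\nu=o(\min(n_1,n_2))$.*

*Proof.* Rescale $T$ so that $\alpha=1$. By (2.1) the coefficients of (3.1) are bounded, so we may pass to subsequences along which all bounded deterministic parameters converge.

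**Step 1: eigenvalues of the numerator.** Apply Section 2.2 to $X$ with $K=(TT^*)^{-1}-UU^*$ and $V_0=U$. Then
$$
N=N_1-m,\qquad D=\Delta,\qquad \varrho=\varrho_1:=1-\Delta/(N_1-m)\ge\varepsilon/2 .
$$
Write $Z_1$ for the corresponding $Z$. Let $A=T^*XX^*T/(N_1-m)$, with eigenvalues $\mu_1\ge\dots\ge\mu_p$. We have
$$
T^*M(z)T=A-z(I-VV^*),\qquad T^*(M(z)-zUU^*)T=A-zI. \tag{3.2}
$$
Use Corollary 2.1 with $A_0=I$ and $\iota=p-j_0-m$. It shows that $\mu_i=1+o_P(1)$ for $i\in\mathcal J$. With high probability, $\mu_i\ge1+\eta$ for $i\le j_0$ and $\mu_i\le1-\eta$ for $i>j_0+m$.

In the notation of the preceding proof, $\theta(z)=\sum_iz/(b_i-z)$ with $b_i=s_i/k_i\in[0,\infty]$. Since $UU^*$ has rank $m$, the counting functions of $(b_i)$ and $(\mu_i)_{i\notin\mathcal J}$ differ by at most $2m$. Neither family meets $(1-\eta,1+\eta)$.

The functions $1/(t-1)$ and $t/(t-1)^2$, interpolated linearly across this interval, have bounded variation and vanish at infinity. Their sums over the two families therefore differ by $O(1)$. Since $\Delta\le\nu$, Theorem 2.1(2) and (2.5) give
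$$
\sum_{i\notin\mathcal J}\frac1{\mu_i-1}=\sum_{i\notin\mathcal J}\frac1{\beta_i-1}+o_P(\sqrt\nu),\qquad
\sum_{i\notin\mathcal J}\frac{\mu_i}{(\mu_i-1)^2}=\frac\Delta{\varrho_1}+o_P(\nu). \tag{3.3}
$$

**Step 2: eigenvectors of the numerator.** Let $\Psi=T^{-1}M^{-1}U$. By (3.2) and (2.5),
$$
V^*\Psi=Z_1,\qquad (A-I)\Psi=V(I-Z_1),\qquad \Psi^*\Psi=\Phi'(1)-Z_1+Z_1^2=\varrho_1^{-1}I+o_P(1).
$$
For $\Lambda=(T^*)^{-1}$, the eigenvalues of $\Lambda^*H^2\Lambda$ are $\beta_i/(\beta_i-1)^2$, $i\notin\mathcal J$, and 1 with multiplicity $m$. Theorem 2.1(3) thus gives $\|\Psi-V\|_4=O_P(\nu^{-1/11})$.

Let $\Pi$ be the spectral projection of $A$ for the ranks in $\mathcal J$. By the spectral gap, $\|(I-\Pi)\Psi\|\le\|I-Z_1\|/\eta$. Put
$$
Q=(\Psi^*\Pi\Psi)^{-1/2}=\sqrt{\varrho_1}\,I+o_P(1),\qquad \hat V=\Pi\Psi Q .
$$
The columns of $\hat V$ form an orthonormal basis of the range of $\Pi$, and
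$$
\|\hat V-VQ\|_4=O_P(\nu^{-1/11}). \tag{3.4}
$$
Theorem 2.1(4) gives $I-Z_1=O_P(\nu^{-1/2})$. As $\Psi^*\Pi V=I+o_P(1)$, we obtain
$$
A_0:=\hat V^*A\hat V=I+Q\Psi^*\Pi V(I-Z_1)Q=I+\varrho_1(I-Z_1)+o_P(\nu^{-1/2}). \tag{3.5}
$$

**Step 3: the denominator.** Given $X$, apply Section 2.2 to $Y$ with $K=A(I-\Pi)$ and $V_0=\hat V$. By (3.3), the parameters are
$$
\hat N=N_2+o_P(\sqrt\nu),\qquad \varrho_2=\rho/\varrho_1+o_P(1),\qquad\iota=j_0 .
$$
If the original $y$ has infinite fourth moment, (3.4) and Assumption 4 give $(\nu/n_2)L\|\hat V\|_4^4=o_P(1)$. Thus all hypotheses hold in probability. Every subsequence has a further subsequence along which they hold almost surely, which justifies the conditional application. Write $Z_2$ for the resulting matrix $Z$.

Here $M(z)-z\hat VA_0\hat V^*=YY^*/\hat N-zA$. Consequently $l_j=\hat\psi/z_j$, where
$$
\hat\psi=\frac{n_2(N_1-m)}{n_1\hat N}=\psi\,(1+o_P(\nu^{-1/2})).
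$$
By (2.6), (3.5) and Theorem 2.1(4),
$$
\gamma_j=\lambda_j^\downarrow\big(\rho\sqrt\nu\,(I-Z_1)-\varrho_2\sqrt\nu\,(I-Z_2)\big)+o_P(1).
$$

The first matrix is a function of $X$ and is asymptotically Gaussian. The second is asymptotically Gaussian given $X$. By (3.4),
$$
\sum_i(\hat VB\hat V^*)_{ii}^2=\varrho_1^2\sum_i(VBV^*)_{ii}^2+o_P(1),
$$
so its limiting conditional covariance is deterministic. The two matrices are therefore asymptotically independent.

Add their variances using (2.4). The fourth-cumulant terms are those of (3.1). Up to $o(1)$, the coefficient of $(1+q)\operatorname{tr}B^2$ is
$$
\frac{\rho\nu}{\varrho_1}\Big(\frac\rho{N_1}+\frac1{N_2}\Big)=\frac\rho{\varrho_1}\Big(1-\frac\Delta{N_1}\Big)=\rho+o(1).\qquad∎
$$

**Remark 3.1.** Consider the proportional setting of [13], with its separation and supercriticality conditions understood uniformly in $p$. Then $\nu\asymp p$, and $\psi$ differs from their centering by a factor $1+O(1/p)$. Their tail condition gives $L_x,L_y=o(\log p)$, and together with their Assumption 4 it implies ours. Theorem 3.1 therefore covers the models of [13, Theorem 3.1], with the variance in closed form. For finite fourth moments it also covers the non-universal variant in [13, Remark 3.1].

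**Remark 3.2.** The condition $N_1,N_2\to\infty$ cannot be dropped. Take real Gaussian data, $p\le n_2$, $m=1$ and $\alpha=\beta_1=1$, and let $\beta_2,\dots,\beta_p\to0$. Then $N_1\to n_1$, $N_2\to n_2-p+1$ and $\rho\to1$. Also $l_1\to(U^*\tilde S_1U)(V^*\tilde S_2^{-1}V)$, so the law of $l_1/\psi$ tends to the $F$ law with $n_1$ and $n_2-p+1$ degrees of freedom. Now let the dimensions vary, with the other eigenvalues vanishing fast enough. If either number of degrees of freedom stays bounded, every subsequential limit is nondegenerate and not normal.

## 4. Applications

Both fourth moments are finite in this section.

### 4.1. Signal detection with few noise-only observations

In signal detection, $S_1$ is computed from observations that may contain a signal, and $S_2$ from observations of noise alone. Suppose there are barely more noise observations than sensors.

**Corollary 4.1.** *Let $d=n_2-p\to\infty$ with $d=o(\min(p,n_1))$. Let $\alpha=\vartheta p/d$ with $\vartheta>2$ fixed, and let all other population eigenvalues equal 1. Under Assumption 1, for arbitrary $U$ and $V$,*
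$$
\frac{(\vartheta-1)\sqrt d}{\sqrt{\vartheta(\vartheta-2)}}\Big(\frac{l_j}\psi-1\Big)_{1\le j\le m}
$$
*converges weakly to the ordered eigenvalues of the GOE or GUE.*

*Proof.* We have $N_1\sim n_1$, $\nu\sim N_2\sim d(\vartheta-1)/\vartheta$ and $\Delta\sim d/\vartheta$. Hence $\rho\to(\vartheta-2)/(\vartheta-1)$, and Theorem 3.1 applies. ∎

For one real signal, the test that rejects when $l_1>\lambda_*$ therefore has power
$$
\mathrm P\Big(N(0,1)\le\frac{(\vartheta-1)\sqrt d}{\sqrt{2\vartheta(\vartheta-2)}}\,\big(1-\lambda_*/\psi\big)\Big)+o(1),
$$
uniformly in the critical value $\lambda_*$.

### 4.2. Two singular sample covariance matrices

Let $n_1=n_2=n$, $p/n\to c\in(1,2)$ and $\alpha=1$. Suppose half of the other eigenvalues equal $b>1$ and half equal $1/b$. Neither $S_1$ nor $S_2$ is invertible. Nevertheless,
$$
N_1=N_2=n-\frac{p-m}2,\qquad \psi=1,\qquad \rho\to1-\frac{4cb}{(2-c)(b-1)^2}.
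$$
Whenever this limit is positive, the $m$ roots associated with $\alpha$ obey Theorem 3.1.

## 5. Proof of Theorem 2.1

We write $a\lesssim b$ for $|a|\le CL^Cb$, and $a\lesssim_Pb$ for $a=O_P(L^Cb)$. By (2.3), these factors of $L$ are $N^{o(1)}$. Put $g=N^{1/4}$.

### 5.1. Standard inequalities

Let $\mathbf y=(y_i)$ be a column of $Y$. For Hermitian $A$, put $\xi(A)=\mathbf y^*A\mathbf y-\operatorname{tr}A$. Then
$$
\mathrm E\,\xi(A)\xi(A')=\operatorname{tr}AA'+|\mathrm Ey^2|^2\operatorname{tr}AA'^{\top}+(L-2-|\mathrm Ey^2|^2)\sum_iA_{ii}A'_{ii}. \tag{5.1}
$$
In particular $\|\xi(A)\|_{L^2}\lesssim\|A\|_F$ and $\mathrm E|w^*\mathbf y|^4\lesssim|w|^4$. By Burkholder's inequality, the off-diagonal part of $\xi(A)$ has fourth moment at most $CL^2\|A\|_F^4$.

For independent centered real variables $w_i$ of total variance $v$, the Fuk–Nagaev inequality [9] gives $\mathrm P(\sum w_i>t)\le\sum\mathrm P(w_i>t/2)+(2ev/t^2)^2$. Hence
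$$
\mathrm P(\xi(A)>t)\le\sum_i\mathrm P\big(A_{ii}(|y_i|^2-1)>t/4\big)+CL^2\|A\|_F^4\,t^{-4}. \tag{5.2}
$$

Finally, $\ell^4$ is 2-smooth. Martingale differences $w_k$ with values in $\ell^4$ therefore satisfy [17]
$$
\mathrm E\Big\|\sum_kw_k\Big\|_4^2\le C\sum_k\mathrm E\|w_k\|_4^2 . \tag{5.3}
$$

### 5.2. An interpolating path

Let $\mathbf y_1,\dots,\mathbf y_n$ be the columns of $Y$. For $0\le k\le n$ put
$$
M_k=\Big(1-\frac kn\Big)I-K+\frac1N\sum_{j\le k}\mathbf y_j\mathbf y_j^*,\qquad r=r_k=N+n-k .
$$
Thus $M_0=H^{-1}$ and $M_n=M$. We usually omit the index $k$. We use repeatedly that $r\ge N=g^4$ and that $\sum_{i<k}r_i^{-a}\le Cr_k^{1-a}$ for $a>1$.

Define
$$
P=\frac rnM_k^{-1},\qquad W=P^2-P,\qquad \tau=\frac{rN}n,
$$
$$
t_1=\operatorname{tr}P+\tau-r,\qquad t_j=\operatorname{tr}P^j-r\ \ (j\ge2),\qquad d_j=t_{j+1}-t_j .
$$
Then $d_1=\operatorname{tr}W-\tau$, and $d_j=\operatorname{tr}WP^{j-1}$ for $j\ge2$.

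Since $N\le n+D\le n+(1-c)N$, we have $N\le n/c$. Since $H^2-H\succeq0$ and $\|H\|\le1/c$, we have $\operatorname{tr}H^j=n+O(N)$. As $P_0=(1+N/n)H$, the initial values are $t_1(0)=0$ and $t_j(0)=O(N)$.

Let $R=n^2/\operatorname{tr}H^2=n^2/(n-\varrho N)$ and $s=R-r_0$. Then $N+s=R-n=n\varrho N/(n-\varrho N)\ge cN$, and so $r+s\ge cr$. Define
$$
t^\circ(r)=-\frac{rs}{r+s},\qquad h(r)=\frac{rR}{n(r+s)} .
$$
We claim that $t^\circ=O(N)$. If $s<0$, this follows from $|s|\le N$. If $s\ge0$, then $|t^\circ|\le\min(r,s)$, where $s\le2N$ if $N\le n/2$, and $r\le3N$ otherwise.

Direct calculation gives $t^\circ(r_0)=t_2(0)$, $h(r_0)=r_0/n$, and
$$
t^\circ(r-1)-t^\circ(r)=\frac{t^\circ(r)^2}{r^2}+O\Big(\frac{N^2}{r^3}\Big),\qquad \frac{h(r-1)}{h(r)}=1+\frac{t^\circ(r)}{r^2}+O\Big(\frac N{r^3}\Big). \tag{5.4}
$$
Hence $h\asymp1$. Comparison with an integral gives
$$
\sum_{k<n}\frac{h(r_k)^2}{r_k^2}=(1+o(1))\frac R{n(R-n)}=\frac{1+o(1)}{\varrho N}. \tag{5.5}
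$$

We use four test matrices: $V_0$, $I$, $K^{1/2}$, and the matrix in part 3. For each test matrix $\Lambda$, put
$$
\Xi=\sqrt{r/n}\,M_k^{-1}\Lambda,\qquad \Gamma=\Xi^*\Xi,\qquad \Theta=\Lambda^*H^2\Lambda,\qquad \omega=\operatorname{tr}\Theta .
$$
Write $\|A\|_\circ=\|A\|_F+|\operatorname{tr}A|$. This norm is equivalent to a Hilbert norm, and is at most twice the trace norm.

Call state $k$ *regular* if $M_k$ is invertible and
$$
|t_1|\le g,\quad |t_2-t^\circ|\le g^3,\quad |t_3|\le C_3N,\quad |t_4|\le C_4N,\quad \|\Gamma-h\Theta\|_\circ\le N^{-1/5}\omega \tag{5.6}
$$
for all four test matrices. The large constants $C_3,C_4$ are chosen in Section 5.4. State 0 is regular.

In a regular state, $\|W\|_F^2=d_3-d_2=O(N)$. Therefore
$$
\|P\|=O(g),\quad \|WP^{j-1}\|_F=O(g^{j+1}),\quad \operatorname{tr}P^2+\operatorname{tr}P^4=O(r),\quad \|\Xi\|_F^2=O(\omega).
$$
Also $d_j=O(g^{\max(4,j+1)})$, because $d_j-d_{j-1}=\operatorname{tr}W^2P^{j-3}$ for $j\ge3$.

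### 5.3. One step from a regular state

Let state $k<n$ be regular and let $\mathbf y=\mathbf y_{k+1}$. In this subsection all probabilities, expectations and $L^2$ norms are conditional on the first $k$ columns.

**Good steps.** Call the step *good* if $|\xi(W)|\le r/8$ and $\xi(P^2)\ge-r/4$. Apply (5.2) to $\pm W$. Since $r/|W_{ii}|\ge\sqrt N/C$, condition (2.3) bounds the sum in (5.2) by $o(1)\sum_iW_{ii}^2/r^2$. For $A=-P^2$ the sum vanishes, because $\|P^2\|=O(\sqrt N)$. The remaining terms are $O(L^2/r^2)$. Thus, uniformly over regular states,
$$
\mathrm P(\text{the step is not good})=o(N/r^2). \tag{5.7}
$$

Put $u=P\mathbf y$ and
$$
b=\tau+\mathbf y^*P\mathbf y=r+t_1+\xi(P^2)-\xi(W),\qquad \chi=\frac r{\max(b,r/2)},
$$
$$
a_j=\frac\chi r\big(d_j+\xi(WP^{j-1})\big),\qquad \bar a_j=\frac{d_j}r,\qquad e_j=a_j-\bar a_j .
$$
On a good step, $b\ge r/2$, $\chi=r/b$, and $|u|^2/b=1+a_1=O(1)$. For $j\ge2$ we then have $a_j=u^*(P^{j-1}-P^{j-2})u/b=O(g^{j-1})$.

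Double primes will denote quantities at state $k+1$. On a good step the Sherman–Morrison formula gives
$$
P':=\frac rn\Big(M_k+\frac{\mathbf y\mathbf y^*}N\Big)^{-1}=P-\frac{uu^*}b,\qquad P''=(r-1)P'(r-P')^{-1},
$$
with $\|P'\|=O(g)$. Because $b>0$, the matrix stays invertible while $\mathbf y\mathbf y^*/N$ is added continuously. Because $\|P'\|<r$, it stays invertible while $I/n$ is subtracted continuously. So *a good step preserves the inertia*.

**Lemma 5.1.** *With $\mathcal E=\chi\mathbf y\mathbf y^*-I$,*
$$
\|\chi-1\|_{L^2}\lesssim r^{-1/2},\qquad \mathrm E\chi-1+t_1/r\lesssim r^{-1},\qquad \|\mathrm E\mathcal E\|\lesssim r^{-3/4}.
$$

*Proof.* Put $v=(b-r)/r=(t_1+\xi(P))/r$. Then $|\chi-1|\le2|v|$ and $|\chi-1+v|\le2\min(v^2,|v|)$. The first two bounds follow from $\mathrm Ev^2\lesssim1/r$.

For the third, fix a unit vector $w$ and put $\zeta=w^*\mathbf y$. By (5.1), $\mathrm E|\zeta|^2v\lesssim g/r\le r^{-3/4}$. Write $v=v_1+v_2$, where
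$$
v_2=\frac1r\sum_i(f_i-\mathrm Ef_i),\qquad f_i=P_{ii}|y_i|^2\,1\{|P_{ii}||y_i|^2>r^{3/4}\}.
$$
Then $\min(v^2,|v|)\le4v_1^2+2|v_2|$.

We have $\sum_i\mathrm E|f_i|\le Lr^{-3/4}\sum_iP_{ii}^2\lesssim r^{1/4}$. Separating the $i$th term of $\zeta$ gives $\mathrm E|\zeta|^2|f_i|\le2L|w_i|^2|P_{ii}|+2\mathrm E|f_i|$. Hence $\mathrm E|\zeta|^2|v_2|\lesssim r^{-3/4}$.

Rosenthal's inequality and the bound on the off-diagonal part give $r^4\mathrm Ev_1^4\lesssim r^2+r^{3/2}\sum_iP_{ii}^2\lesssim r^{5/2}$. By Cauchy–Schwarz, $\mathrm E|\zeta|^2v_1^2\lesssim r^{-3/4}$. Thus $w^*(\mathrm E\mathcal E)w\lesssim r^{-3/4}$ uniformly in $w$. ∎

Since $e_j=(\chi-1)d_j/r+\chi\,\xi(WP^{j-1})/r$, the lemma and Cauchy–Schwarz give
$$
\|e_j\|_{L^2}\lesssim\frac{g^{j+1}}r,\qquad \mathrm Ee_j+1_{\{j=1\}}\frac{t_1d_1}{r^2}\lesssim\frac{g^{j+1}}{r^{3/2}},\qquad \|a_j\|_{L^2}\lesssim\frac{g^{\max(4,j+1)}}r . \tag{5.8}
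$$

**Traces.** On a good step, the matrix determinant lemma gives the identity of power series
$$
(1-z)\frac{\det(I-zP')}{\det(I-zP)}=(1-z)\Big(1+\sum_{j\ge1}z^j\frac{\mathbf y^*P^{j+1}\mathbf y}b\Big)=1+\sum_{j\ge1}a_jz^j. \tag{5.9}
$$
Taking logarithms, we get $\operatorname{tr}P'^j=\operatorname{tr}P^j-1-\pi_j$. Here $\pi_j=ja_j-Q_j(a)$, with
$$
Q_1=0,\qquad Q_2=a_1^2,\qquad Q_3=3a_1a_2-a_1^3,\qquad Q_4=4a_1a_3+2a_2^2-4a_1^2a_2+a_1^4 .
$$
In general, each monomial of $Q_j$ has at least two factors, whose indices sum to $j$. Bound one factor by (5.8) and the others by $a_i=O(g^{i-1})$. This gives $\mathrm E[|\pi_j|;\text{good}]\lesssim g^{\max(4,j+2)}/r$ for $j\le5$.

An eigenvalue $z=O(g)$ of $P'$ becomes $z''=z\{1+(z-1)/(r-z)\}$, and
$$
\Big|z''^j-z^j-\frac jr(z^{j+1}-z^j)\Big|\le Cg^{j-1}\frac{|z|\,|z^2-z|}{r^2}.
$$
Since $\|P'-P\|_F=O(1)$, we have $\|P'\|_F=O(\sqrt r)$ and $\|P'^2-P'\|_F=O(g^2)$. The right side therefore sums over the eigenvalues to $O(g^{j+1}r^{-3/2})$.

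Also $\operatorname{tr}(P'^{j+1}-P'^j)=\operatorname{tr}WP^{j-1}+\pi_j-\pi_{j+1}$ and $\tau''=\tau-\tau/r$. For $j\le4$ we conclude that
$$
t_j''-t_j=-je_j+Q_j(a)+\epsilon_j,\qquad \mathrm E[|\epsilon_j|;\text{good}]\lesssim g^{j+1}r^{-3/2}. \tag{5.10}
$$

**Test matrices.** Put $\zeta=\Xi^*\mathbf y$ and $\Xi'=\Xi-u\zeta^*/b$. Let tildes refer to a second test matrix. The formula for $P''$ gives
$$
\Xi''=\sqrt{1-1/r}\,(I-P'/r)^{-1}\Xi',\qquad \Lambda^*(M_{k+1}^{-1}-M_k^{-1})\tilde\Lambda=-\frac{\zeta\tilde\zeta^*}b+\Xi'^*(r-P')^{-1}\tilde\Xi'.
$$

Expand the differences $\Xi'^*\tilde\Xi'-\Xi^*\tilde\Xi$ and $\Xi'^*P'\tilde\Xi'-\Xi^*P\tilde\Xi$, using $|u|^2/b=O(1)$. Each is a finite sum of terms
$$
O(g^i/r)\,(\Xi^*P^j\mathbf y)(\tilde\Xi^*P^{j'}\mathbf y)^*,
$$
with $i+j+j'\le1$ for the first difference and $i+j+j'\le2$ for the second. On good steps their expected trace norms are thus $\lesssim g\sqrt{\omega\tilde\omega}/r$ and $\lesssim g^2\sqrt{\omega\tilde\omega}/r$.

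Since $(r-P')^{-1}=I/r+O(g/r^2)$, it follows that
$$
\Lambda^*(M_{k+1}^{-1}-M_k^{-1})\tilde\Lambda=-\frac1r\,\Xi^*\mathcal E\tilde\Xi+\mathcal R_1. \tag{5.11}
$$
Next, use $(1-1/r)(I-P'/r)^{-2}=I+(2P'-I)/r+O(g^2/r^2)$ and
$$
\Xi'^*\Xi'=\Gamma-\frac\chi r\,\Xi^*(P\mathbf y\mathbf y^*+\mathbf y\mathbf y^*P)\Xi+\frac\chi r(1+a_1)\zeta\zeta^* .
$$
These give
$$
\Gamma''-\Gamma=\frac{d_1}{r^2}\Gamma+\frac1r\,\Xi^*\big\{(1+\bar a_1)\mathcal E-P\mathcal E-\mathcal EP\big\}\Xi+\mathcal R_2. \tag{5.12}
$$
On good steps, the expected trace norms of $\mathcal R_1$ and $\mathcal R_2$ are $\lesssim g\sqrt{\omega\tilde\omega}/r^2$ and $\lesssim g^2\omega/r^2$. The term $\chi e_1\zeta\zeta^*/r$ has been included in $\mathcal R_2$, using (5.8).

### 5.4. The path stays regular

Let $\sigma$ be the first $k$ such that $k=n$, or state $k$ is not regular, or the step leading to it is not good. Let $\mathcal G$ be the event that all steps from states $k<\sigma$ are good. Summing (5.7) gives $\mathrm P(\mathcal G)\to1$. We show that state $\sigma$ is regular with high probability.

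All sums below are stopped at $\sigma$. All bounds hold on $\mathcal G$, uniformly in $k\le\sigma$. Martingale parts are estimated by Doob's $L^2$ inequality, and remainders by Markov's inequality.

By (5.8), the partial sums of $e_j+1_{\{j=1\}}t_1d_1/r^2$ are $\lesssim_Pg^{j-1}$. This remains true with bounded predictable weights. By (5.10), the partial sums of $\epsilon_j$ obey the same bound.

Next we replace $a$ by $\bar a$ in $Q_j$. On good steps $a_1$ and $\bar a_1$ are bounded. Expanding the differences and applying Cauchy–Schwarz with (5.8), we obtain these conditional $L^1$ bounds on good steps:
$$
Q_2(a)-Q_2(\bar a)\lesssim g^2N/r^2,
$$
$$
Q_3(a)-Q_3(\bar a)\lesssim g^3N/r^2,\qquad Q_4(a)-Q_4(\bar a)-4\bar a_1e_3\lesssim g^3N/r^2 .
$$
The term $4\bar a_1e_3$ is $e_3$ with a bounded predictable weight. Summing (5.10) therefore yields
$$
t_1(k)-\sum_{i<k}\frac{t_1d_1}{r^2}\lesssim_P1,\qquad t_2(k)-t_2(0)-\sum_{i<k}\frac{(t_2-t_1)^2}{r^2}\lesssim_Pg^2,
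$$
$$
t_j(k)-t_j(0)-\sum_{i<k}Q_j(\bar a)\lesssim_Pg^3\qquad(j=3,4),
$$
where the summands are evaluated at state $i$.

Before time $\sigma$ we have $|t_2|,|d_1|\le C_2N$, with $C_2$ depending only on $c$. Since $\sum N/r^2\le1$, we can apply the discrete Gronwall inequality to the four relations in turn.

- The first gives $t_1\lesssim_P1$.
- The second, compared with (5.4), gives $t_2-t^\circ\lesssim_Pg^2$.
- We have $|Q_3(\bar a)|\le C(N|t_3|+N^2)/r^2$, with $C$ depending only on $c$. So $|t_3|\le C'N$ with high probability, where $C'$ depends only on $c$. Choose $C_3>C'$.
- Likewise $|Q_4(\bar a)|\le C(N|t_4|+N^2)/r^2$, with $C$ depending only on $c$ and $C_3$. So $|t_4|\le C''N$ with high probability, where $C''$ does not depend on $C_4$. Choose $C_4>C''$.

It remains to treat $\Gamma$. In the norm $\|\cdot\|_\circ$, the middle term of (5.12) has conditional mean $\lesssim g\omega r^{-7/4}$, by Lemma 5.1, and conditional $L^2$ norm $\lesssim g\omega/r$. Its partial sums are thus $\lesssim_P\omega/g$, as are those of $\mathcal R_2$. Replacing $d_1$ by $t^\circ$ costs $\sum O(g^3\omega/r^2)=O(\omega/g)$. By (5.4) and Gronwall's inequality,
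$$
\|\Gamma-h\Theta\|_\circ\lesssim_PN^{-1/4}\omega .
$$

So (5.6) holds at time $\sigma$ with high probability. On $\mathcal G$ this forces $\sigma=n$. Good steps preserve the inertia, which proves part 1.

### 5.5. Proofs of parts 2–4

Sum (5.11) and use Lemma 5.1. Write $\mathrm E_i$ for expectation given the first $i$ columns. On $\mathcal G\cap\{k\le\sigma\}$,
$$
\Lambda^*(M_k^{-1}-H)\tilde\Lambda=-\sum_{i<k\wedge\sigma}\frac1{r_i}\,\Xi_i^*(\mathcal E_i-\mathrm E_i\mathcal E_i)\tilde\Xi_i+\mathcal R. \tag{5.13}
$$
The expected trace norm of $\mathcal R$ on this event is $\lesssim r_k^{-3/4}\sqrt{\omega\tilde\omega}$.

**Part 2.** Take $\Lambda=\tilde\Lambda=K^{1/2}$. Then $\omega=D\le N$ and $\|\Theta\|_F=O(\sqrt D)$. We have
$$
\operatorname{tr}\Xi^*\mathcal E\Xi=(\chi-1)\operatorname{tr}\Gamma+\chi\,\xi(\Xi\Xi^*).
$$
Its conditional $L^2$ norm is $\lesssim Dr^{-1/2}+\|\Gamma\|_F\lesssim\sqrt D+N^{-1/5}D$. The trace of (5.13) at $k=n$ is therefore $\lesssim_PN^{-1/5}\sqrt D$.

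**Part 3.** Take $\tilde\Lambda=V_0$, so that $\tilde\Theta=I_m$. We have $\mathrm E_i\|\zeta\|_4^4\lesssim\sum_j\Gamma_{jj}^2\le\|\Gamma\|_F^2$. Hence $\mathrm E_i\|\chi\zeta\tilde\zeta^*\|_4^2\lesssim\|\Gamma\|_F$. By (5.3), (5.6) and (5.13),
$$
\mathrm E\big[\|\Lambda^*(M_k^{-1}-H)V_0\|_4;\ \mathcal G,\,k\le\sigma\big]\lesssim r_k^{-1/2}\big(\|\Theta\|_F+N^{-1/5}\omega\big)^{1/2}+r_k^{-3/4}\omega^{1/2}. \tag{5.14}
$$
In part 3, $\omega=O(N)$ and $\|\Theta\|_F=O(\sqrt N)$. At $k=n$ the bound is $\lesssim N^{-1/10}$, as required.

**Part 4.** From now on $\Xi$, $\Gamma$ and $\zeta$ refer to the test matrix $V_0$. Apply (5.14) with $\Lambda=I$, for which $\omega\le n$ and $\|\Theta\|_F=O(\sqrt n)$. Since $HV_0=V_0$, this gives
$$
\mathrm E\big[\|\Xi_k-\sqrt{r_k/n}\,V_0\|_4;\ \mathcal G,\,k\le\sigma\big]\lesssim N^{-1/10}.
$$
As $\nu\sum r^{-2}=O(1)$, it follows that
$$
\nu L\sum_{k<\sigma}r^{-2}\,\|\Xi-\sqrt{r/n}\,V_0\|_4=o_P(1). \tag{5.15}
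$$

Put $J=\zeta^*B\zeta$. By (5.13),
$$
\sqrt\nu\operatorname{tr}B(I-Z)=\sqrt\nu\sum_{k<\sigma}r^{-1}(\chi J-\mathrm E_k\chi J)+o_P(1). \tag{5.16}
$$

We remove $\chi$ and verify Lindeberg's condition by one estimate. Split each entry of $\mathbf y$ at the level $N^{1/100}$ and center both parts. Let $L^>=\mathrm E[|y|^4;|y|>N^{1/100}]$. Apply Rosenthal's inequality with exponent 8 to the bounded part and with exponent 4 to the other. For any random $\varphi\in[0,1]$ we obtain
$$
\mathrm E_k|\zeta|^4\varphi\le C\big(N^{1/25}\|\varphi\|_{L^2}+L^2N^{-1/25}+L^>\|\Xi\|_4^4\big).
$$
Take $\varphi=(\chi-1)^2$ or $\varphi=1\{|\zeta|^2>g\}$. In both cases $\|\varphi\|_{L^2}\lesssim1/g$. By (5.15) and either hypothesis of part 4,
$$
\nu\sum_{k<\sigma}r^{-2}\,\mathrm E_k|\zeta|^4\varphi\le C\frac\nu nL^>\|V_0\|_4^4+o_P(1)=o_P(1).
$$

The first choice of $\varphi$ shows that replacing $\chi$ by 1 in (5.16) changes the sum by a martingale whose predictable variance is $o_P(1)$. By Lenglart's inequality, this change is $o_P(1)$. The second choice gives the conditional Lindeberg condition for the increments $\sqrt\nu(J-\mathrm E_kJ)/r$, since $r/\sqrt\nu\ge\sqrt N/C\gg g$.

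Finally, (5.1) gives
$$
\operatorname{Var}_k(J)=(1+q)\operatorname{tr}(B\Gamma)^2+(L-2-q)\sum_i(\Xi B\Xi^*)_{ii}^2+o(1).
$$
By (5.6), $\Gamma=hI+o(1)$ uniformly for $k<\sigma$. By (5.15), we may replace $\Xi$ by $\sqrt{r/n}\,V_0$ in the second term when summing. Using (5.5) and $\sum_{k<n}r^{-2}(r/n)^2=1/n$, we find that $\nu\sum_{k<\sigma}r^{-2}\operatorname{Var}_k(J)$ equals (2.4) up to $o_P(1)$.

A martingale array that satisfies the conditional Lindeberg condition, and whose predictable variance converges in probability to a constant, is asymptotically normal with that variance [10, Corollary 3.1]. This proves part 4. ∎
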